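\documentclass[fleqn,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}

\begin{document}

\title{Exponential families that survive additive noise.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when an exponential family of signals remains an exponential family, of any finite dimension, after independent noise is added. Under exponential noise, every continuous null distribution with an exponential moment lies in exactly one such family, and its one-sided score test is uniformly most powerful. Under a mild regularity condition, no other noise admits a surviving family at every such null. Gaussian noise preserves only normal families. Laplace noise preserves none, and neither does a generic noise.
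\end{abstract}

\section{Introduction}

A standard way to test goodness of fit, going back to \citet{Neyman}, is to embed the null distribution in an exponential family and apply the score test. With direct observations this works for every null hypothesis, and the sum of the scores is a sufficient statistic. With one parameter, the one-sided score test is uniformly most powerful at every sample size. By \citet{Pfanzagl}, this exact optimality essentially characterizes exponential families.

\citet{Langovoy} carried the construction over to deconvolution, where the signal is observed with additive noise. In Example 1 of that paper the signal follows an exponential family, and it is noted that the densities of the observations need not form one. We ask when they do. Is there a noise for which every null hypothesis can be embedded in an exponential family that survives it?

Isolated surviving families are classical. The normal, gamma and inverse Gaussian convolution semigroups are exponential families; see \citet{BNB} for the theory of such reproductive models. \citet{Dynkin} and \citet{Ferguson} found the exponential families that are location families. Preservation of exponential form by a transition kernel also arises in finite-dimensional filtering \citep{FR}. The closest classification known to us is that of \citet{ZH} in causal inference. For smooth positive densities, they determine when a transform of the signal equals a function of the observation plus an independent term. This is the special case of our problem in which both families have one parameter and the same natural parameter. In all these examples the null belongs to a small parametric class tied to the noise. We know of no earlier result that allows an arbitrary null, an arbitrary canonical statistic and an arbitrary dimension after the noise.

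We show that the answer is yes for exactly one type of noise, the exponential one. Its surviving family is unique and is a tilted form of the alternatives of \citet{Lehmann}. Existence is a short computation. The main work is to prove uniqueness and to exclude the other noises, some of which preserve many families.

Section \ref{s2} contains the definitions. In Section \ref{s3}, we treat exponential noise. In Section \ref{s4}, we show that it is the only noise with the required property. In Section \ref{s5}, we find all surviving families for Gaussian, Laplace and generic noise. The proofs are in the Appendix.

\section{Notation and basic assumptions}\label{s2}

We observe independent copies $Y_1,\ldots,Y_n$ of $Y=X+\varepsilon$. The noise $\varepsilon$ is independent of $X$ and has a known density $h$. Under the null hypothesis $X$ has distribution $F_0$, and $E_0$ is the corresponding expectation. An \emph{exponential family through $F_0$} is
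\begin{equation}\label{fam}
dF_\theta(x)=b(\theta)\exp(\theta\circ u(x))\,dF_0(x),\qquad \theta\in\Theta .
\end{equation}
Here $u:\R\to\R^k$ is Borel, $\theta\circ u=\sum_i\theta_iu_i$, and $\Theta$ is an open ball centred at $0$ on which $1/b(\theta)=E_0e^{\theta\circ u(X)}$ is finite. The density of $Y$ is $q_\theta=F_\theta*h$.

\begin{definition}
The family (\ref{fam}) \emph{survives} $h$ if there are real functions $T_i$, $a_i$ and $c$ such that, for each $\theta\in\Theta$,
\begin{equation}\label{surv}
q_\theta(y)=q_0(y)\exp\Bigl(c(\theta)+\sum_{i=1}^Na_i(\theta)T_i(y)\Bigr)\quad\mbox{for almost all } y .
\end{equation}
The least such $N$ is its \emph{order}. The family is \emph{trivial} if $q_\theta=q_0$ for all $\theta$.
\end{definition}

The order may exceed $k$, so curved exponential families are allowed. Shifting $h$ does not affect survival, and neither does reflecting or rescaling signal and noise together.

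\medskip\noindent{\bf Example 1.} Normal signals survive normal noise. Gamma signals indexed by their shape survive gamma noise of the same scale.

\medskip In these examples $u$ is unbounded. The boundedness assumptions suggested in Example 1 of \citet{Langovoy} rule survival out.

\begin{proposition}\label{bounded}
Suppose that $F_0$ has a density, $u$ is bounded, and $h$ is bounded and almost everywhere positive. If the family survives, it is trivial.
\end{proposition}

Let $\mathcal P$ be the set of distributions $F$ with $\int e^{|x|}dF<\infty$. We say that $F_n\to F$ in $\mathcal P$ if the finite measures $e^{|x|}dF_n$ converge weakly to $e^{|x|}dF$. This space is completely metrizable. Finitely supported distributions are dense in it, and so are distributions with smooth compactly supported densities. The continuous distributions form a \emph{residual} set, that is, a set containing a countable intersection of dense open sets.

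\section{Score test for exponential noise}\label{s3}

Call the noise \emph{exponential} if, after a shift and possibly a reflection, $h(z)=\lambda e^{-\lambda z}1_{[z>0]}$ with $\lambda>0$. Put
\begin{equation}\label{G}
G(y)=\int_{-\infty}^ye^{\lambda x}\,dF_0(x).
\end{equation}
Then $q_0(y)=\lambda e^{-\lambda y}G(y)$, a formula familiar from exponential deconvolution (see \citealp{Jongbloed}).

\begin{theorem}\label{expo}
Let $h(z)=\lambda e^{-\lambda z}1_{[z>0]}$ and let $F_0\in\mathcal P$ be continuous.
\begin{enumerate}
\item The function $u=\log G$ generates an exponential family through $F_0$. It survives with order one:
\begin{equation}\label{leh}
q_\theta(y)=\frac{b(\theta)}{1+\theta}\,q_0(y)\,G(y)^\theta .
\end{equation}
\item In every surviving family through $F_0$, of any dimension and order, each $u_i$ is $F_0$-almost everywhere an affine function of $\log G$.
\end{enumerate}
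\end{theorem}

By (\ref{leh}), the score is $l^*(y)=\log G(y)-E_0\log G(Y)$. By the Neyman--Pearson lemma, rejecting for large values of $\sum_j\log G(Y_j)$, with randomization at the critical value if needed, is uniformly most powerful against $\theta>0$ for every $n$ and every level. The same statistic is optimal for direct observations from this family. Only its critical value changes.

\medskip\noindent{\bf Example 2.} Let $F_0$ be the standard normal distribution $\Phi$. Then $G(x)$ is proportional to $\Phi(x-\lambda)$. The surviving signal densities are proportional to $e^{-x^2/2}\Phi(x-\lambda)^\theta$, and the test statistic is $\sum_j\log\Phi(Y_j-\lambda)$.

\begin{remark}
Formula (\ref{leh}) says that, under the null, $G(X)/G(Y)$ is uniform on $(0,1)$ and independent of $Y$. Hence $E_0\,l^*(Y)^2=\mathrm{Var}_0\,u(X)-1$. The noise costs exactly one unit of Fisher information, whatever the null.
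\end{remark}

Truncating the noise destroys the property. The next statement includes uniform noise.

\begin{proposition}\label{trunc}
Let $h(z)=Ce^{-\lambda z}1_{[0<z<\ell]}$ with $\lambda\in\R$ and $\ell<\infty$. If $F_0$ is continuous and carried by an interval of length $\ell$, then every surviving family through $F_0$ is trivial.
\end{proposition}

\section{Other noise densities}\label{s4}

Suppose that the following condition holds.

\medskip
$\langle\mathbf{H1}\rangle$\quad $h$ is positive and locally absolutely continuous on an open interval $J$,

\hspace{1.25cm}bounded or not, and vanishes outside $J$.

\medskip\noindent
The density may jump or be unbounded at the endpoints of $J$, and no moments are required. Call a real function $u$ \emph{$N$-monotone} if, after removal of an $F_0$-null set, it is strictly monotone on each of at most $N$ intervals partitioning $\R$. Nonconstant polynomials of degree at most $N$ are $N$-monotone. The function $\log G$ of Theorem \ref{expo} is $1$-monotone.

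\begin{theorem}\label{generic}
Assume $\langle H1\rangle$ and suppose that $\log h$ is not affine on $J$. For each $N\ge1$ there is a dense open set $\mathcal O_N\subset\mathcal P$ with the following property. If a one-parameter family through $F_0\in\mathcal O_N$ survives with order at most $N$, then
\begin{enumerate}
\item $u$ is not $N$-monotone;
\item $\|q_\theta-q_0\|_1\le1/N$ for every $\theta\in\Theta$ such that $E_0e^{2|\theta u(X)|}\le2$.
\end{enumerate}
If $F_0$ belongs to the residual set $\bigcap_N\mathcal O_N$, every surviving family through $F_0$, of any dimension and order, is trivial.
\end{theorem}

The main result of the paper follows.

\begin{theorem}\label{main}
Under $\langle H1\rangle$ the following statements are equivalent.
\begin{enumerate}
\item The noise is exponential.
\item Every continuous $F_0\in\mathcal P$ lies in a nontrivial surviving family.
\item Every $F_0$ with a smooth compactly supported density lies in a one-parameter family that has a $1$-monotone $u$ and survives with order one.
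\end{enumerate}
\end{theorem}

The exceptional nulls in Theorem \ref{generic} can depend on arbitrarily many parameters.

\medskip\noindent{\bf Example 3.} Let $h(z)=1/(2\pi\cosh(z/2))$. Choose $0<s_1<t_1<\dots<s_m<t_m$ and $|\theta|<1/2$. On the set where $e^x\in\bigcup_i(s_i,t_i)$ put
\[
f_\theta(x)\propto\frac{e^{x/2}}{t_m-e^x}\prod_{i=1}^m\Bigl|\frac{e^x-t_i}{e^x-s_i}\Bigr|^{\theta+1/2},
\]
and put $f_\theta=0$ elsewhere. Then $q_\theta(y)\propto e^{y/2}S_\theta(e^y)$, where
\[
S_\theta(w)=\frac1{w+t_m}\prod_{i=1}^m\Bigl(\frac{w+t_i}{w+s_i}\Bigr)^{\theta+1/2}.
\]
This is Cauchy's formula for $S_\theta$ around the cuts $[-t_i,-s_i]$, an instance of the exponential representation of Stieltjes transforms \citep{KN}. So every finite union of bounded intervals carries a family that survives with order one.

\begin{remark}
Each $\mathcal O_N$ contains smooth densities, but a residual subset of $\mathcal P$ need not contain any density. We do not know whether every non-exponential noise admits a null \emph{density} that excludes all measurable $u$ at once. Nor do we list the surviving families of every noise. The next section settles both matters for the two most common noises and for a generic one.
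\end{remark}

\section{Arbitrary null hypotheses}\label{s5}

In this section $F_0$ is any probability distribution. Let $\mathcal D$ be the complete metric space of densities with finite variance, with distance $\int(1+z^2)|h_1-h_2|\,dz$.

\begin{theorem}\label{all}
$\quad$
\begin{enumerate}
\item A nontrivial family survives Gaussian noise if and only if $F_0$ is normal and each $u_i$ is almost everywhere a polynomial of degree at most two.
\item No nontrivial family survives the Laplace noise $h(z)=e^{-|z|}/2$.
\item The densities $h$ that no nontrivial family survives form a residual subset of $\mathcal D$.
\end{enumerate}
\end{theorem}

\noindent{\bf Appendix.}

\medskip
Restricting $\theta$ to a line through $0$ does not increase the order, and a nontrivial family is nontrivial on some such line. We may therefore take $k=1$ in all proofs of necessity. Put
\[
M_y(\theta)=E_0\bigl[e^{\theta u(X)}\mid Y=y\bigr]=\frac{q_\theta(y)}{b(\theta)q_0(y)} .
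\]
For almost every $y$ with $q_0(y)>0$, this function is holomorphic in the strip $\mathrm{Re}\,\theta\in\Theta$. In particular, a family that is trivial near $\theta=0$ is trivial.

The \emph{rank} of a kernel $K(\theta,y)$ is the dimension of the span of the functions $K(\cdot,y)$, or equivalently of the functions $K(\theta,\cdot)$. It is at most $r$ exactly when all minors of size $r+1$ vanish. A kernel of finite rank can be written as
\begin{equation}\label{rank}
K(\theta,y)=\sum_iK(\theta,y_i)\,T_i(y),
\end{equation}
where each $T_i$ is a linear combination of functions $K(\theta,\cdot)$.

Suppose that the family has order at most $N$. Use (\ref{surv}) for rational $\theta$, and then continuity in $\theta$. This shows that $\log M_y(\theta)$ has rank at most $N+1$ once a null set of $y$ is removed. No removal is needed if $M_y(\theta)$ is continuous in $y$.

We begin with two lemmas on logarithms of analytic functions.

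\begin{lemma}\label{zeros}
Let $g_\tau$, with $\tau$ in an interval, be entire functions of order at most $\rho$. Suppose that on some real interval they are positive, they depend continuously on $\tau$ at each point, and $\log g_\tau(x)$ has finite rank. Then each $g_\tau/g_{\tau'}$ is the exponential of a real polynomial of degree at most $\rho$.
\end{lemma}

\begin{proof}
By (\ref{rank}), $\log g_\tau=\sum_ic_i(\tau)\log g_{\tau_i}$ with continuous $c_i$. Hence $g_\tau'/g_\tau=\sum_ic_i(\tau)g_{\tau_i}'/g_{\tau_i}$ on $\C$. The residue at any fixed point is an integer that depends continuously on $\tau$. So all $g_\tau$ have the same zeros, with multiplicities, and Hadamard's factorization theorem applies.
\end{proof}

\begin{lemma}\label{finite}
Let $\mathcal A$ and $\mathcal B$ be finite-dimensional complex spaces of holomorphic functions on a disc centred at $0$. Only finitely many $\alpha\in\mathcal A$ satisfy $\alpha(0)=1$ and $\alpha'/\alpha\in\mathcal B$.
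\end{lemma}

\begin{proof}
The pairs $(\alpha,\beta)$ with $\alpha(0)=1$ and $\alpha'=\alpha\beta$ form an algebraic subset of $\mathcal A\times\mathcal B$. If it is infinite, it contains an irreducible algebraic curve. Fix $\zeta$ in the disc. Both $\alpha(\zeta)$ and $\int_0^\zeta\beta$ are linear in $(\alpha,\beta)$, so they define meromorphic functions on the compact Riemann surface of the curve. The first is the exponential of the second. The second therefore has no pole and is constant. As $\zeta$ is arbitrary, $(\alpha,\beta)$ is constant on the curve, a contradiction.
\end{proof}

\begin{proof}(Proposition \ref{bounded}).
The density $q_0$ is positive everywhere. Each $M_y$ is entire of exponential type, and $M_y(\theta)$ is continuous in $y$. By Lemma \ref{zeros}, the conditional laws of $u(X)$ given $Y=y$ are translates of one another. Since $h>0$ almost everywhere, they have the same compact support. So they coincide, and $q_\theta=q_0$.
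\end{proof}

\begin{lemma}\label{onesided}
Let $0<V\le\infty$, and suppose that $A_v(\theta)=\int_0^ve^{\theta g(t)}dt$ is finite for $0<v<V$ and $\theta\in\Theta$. If $\log A_v(\theta)$ has finite rank, then $g(v)$ is almost everywhere an affine function of $\log v$.
\end{lemma}

\begin{proof}
Write $\log A_v(\theta)=\sum_ia_i(\theta)T_i(v)$ as in (\ref{rank}). The $a_i$ are holomorphic on a disc centred at $0$, and the $T_i$ are locally absolutely continuous. Differentiation in $v$ gives, for almost every $v$ and all $\theta$,
\[
\alpha_v(\theta):=\frac{ve^{\theta g(v)}}{A_v(\theta)}=v\sum_ia_i(\theta)T_i'(v).
\]
Here $\alpha_v(0)=1$, and $\alpha_v'/\alpha_v$ lies in the span of $1$ and the $a_i'$. By Lemma \ref{finite}, only finitely many functions $\alpha_v$ occur.

Put $T(v)=v^{-1}\int_0^vg$. The function
\[
m_v(\theta)=e^{-\theta T(v)}A_v(\theta)/v
\]
is continuous in $v$ and equals $e^{\theta\alpha_v'(0)}/\alpha_v(\theta)$. It takes finitely many values on a dense set of $v$, so it is a fixed function $m(\theta)$. Differentiating $A_v=vm(\theta)e^{\theta T(v)}$ in $v$ gives
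\[
m(\theta)=\frac{e^{\theta d(v)}}{1+\theta d(v)},\qquad d(v)=vT'(v)=g(v)-T(v).
\]
The third derivative of $\log m$ at $0$ is $-2d(v)^3$, so $d$ is almost everywhere constant. Thus $T(v)=d\log v+\mathrm{const}$ and $g=T+d$.
\end{proof}

\begin{proof}(Theorem \ref{expo}).
We have $G(x)\le e^{\lambda x}$, so $E_0G(X)^t<\infty$ for small $t>0$. Since $G$ is continuous, $\int_{[G\le1]}G^{-1/2}e^{\lambda x}dF_0\le2$. Write $G^{-t}=(G^{-1/2}e^{\lambda x})^{2t}e^{-2t\lambda x}$. H\"older's inequality then gives $E_0G(X)^{-t}<\infty$ for small $t>0$. So $\log G$ generates a family through $F_0$.

For any $u$,
\begin{equation}\label{conv}
q_\theta(y)=\lambda e^{-\lambda y}b(\theta)\int_{-\infty}^ye^{\theta u}\,dG .
\end{equation}
If $u=\log G$, the integral is $G(y)^{1+\theta}/(1+\theta)$. This proves part 1, as $G$ is not constant on $[G>0]$.

In general, continuity of $G$ allows us to write $u(x)=g(G(x))$ for $F_0$-almost every $x$. The integral in (\ref{conv}) is then $A_{G(y)}(\theta)$, which is continuous in $y$. Part 2 follows from Lemma \ref{onesided} with $V=G(\infty)$.
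\end{proof}

\begin{proof}(Proposition \ref{trunc}).
We may assume that $F_0$ is carried by $[0,\ell]$. Define $G$ by (\ref{G}). Up to a function of $y$ times a function of $\theta$, the density $q_\theta(y)$ equals $\int_0^ye^{\theta u}dG$ for $0<y<\ell$, and $\int_{y-\ell}^{\ell}e^{\theta u}dG$ for $\ell<y<2\ell$. By Lemma \ref{onesided}, $u$ is an affine function both of $\log G$ and of $\log(G(\ell)-G)$. So it is constant.
\end{proof}

For Theorem \ref{generic} we study nulls close to a finitely supported one. Let $F=\sum_{j=1}^mw_j\delta_{x_j}$ with $x_1<\dots<x_m$ and $w_j>0$. On the set $[F*h>0]$, let $\pi(y)$ be the vector with coordinates
\[
\pi_j(y)=w_jh(y-x_j)/(F*h)(y).
\]
Call $F$ \emph{rigid} if, for every $v\in\C^m$ whose coordinates are not all equal, $\pi(y)\circ v$ is not almost everywhere equal to a function with finitely many values.

\begin{lemma}\label{rigid}
Under the assumptions of Theorem \ref{generic}, rigid distributions with at least $3N$ atoms are dense in $\mathcal P$.
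\end{lemma}

\begin{proof}
Let $J=\R$. Then $\pi\circ v$ is continuous, so if it has finitely many values it equals a constant $c$. In that case $\sum_jw_j(v_j-c)h(\cdot-x_j)=0$. The Fourier transform of $h$ does not vanish near $0$, so $v_j=c$ for all $j$. Hence every finitely supported $F$ is rigid.

Otherwise we may take $J=(0,\ell)$ with $\ell\le\infty$. Let $D$ be the Borel set of those $d\in J$ for which $h(d+z)/h(z)$ is not constant on any interval $0<z<\eta$. We claim that $D$ has positive measure.

Suppose it does not. Then for some $\eta$ the ratio is constant on $(0,\eta)$ for all $d$ in a set $E$ of positive measure. Put $g=(\log h)'$. For $t\in E-E$ we get $g(z+t)=g(z)$ for almost all $z$ with $z,z+t\in(0,\eta)$. By Steinhaus's theorem, $E-E$ is a neighbourhood of $0$. So $g$ equals a constant $-\lambda$ almost everywhere on $(0,\eta)$. It follows that $\log h$ has right derivative $-\lambda$ at every point of $J\setminus D$. By absolute continuity $\log h$ is affine, a contradiction.

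Thus $D+D$ contains an interval, and every large number is a finite sum of elements of $D$. Start with any finite set of at least $3N$ points. Add one point far to the left, and join it to each given point by steps in $D$. In the resulting set $x_1<\dots<x_m$, each $j\ge2$ has an $i<j$ with $x_j-x_i\in D$. Consequently, the vectors $w$ for which
\[
R_j(y)=\sum_{i<j}w_ih(y-x_i)/h(y-x_j)
\]
is constant on some right neighbourhood of $x_j$ form a proper linear subspace of $\R^m$. Choose the weights outside these $m-1$ subspaces. They can be arbitrarily small on the added points and arbitrarily close to prescribed weights on the given points.

Let $v$ have unequal coordinates. Subtracting a constant, assume that $v_1=0$, and let $j$ be the first index with $v_j\ne0$. On a small right neighbourhood of $x_j$,
\[
\pi(y)\circ v=v_jw_j/(w_j+R_j(y)).
\]
This function is continuous and nonconstant there. Hence $F$ is rigid.
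\end{proof}

The next lemma is the key step. Fix a rigid $F$ and partition $\R$ into intervals $C_1,\ldots,C_m$, with $x_j$ interior to $C_j$.

\begin{lemma}\label{key}
Let $F_n\to F$ weakly, and let $u_n$ generate a family through $F_n$ that survives with order at most $N$. Under $F_n$, let $\mu_{nj}$ be the law of $u_n(X)$ given $X\in C_j$, and let $z_{nj}$ be its characteristic function. Suppose that $|z_{nj}(s)-1|\le1/4$ for all $n$, $j$ and $|s|\le s_0$. Then $z_{nj}(s)-z_{n1}(s)\to0$ for all $j$ and $|s|\le s_0$.
\end{lemma}

\begin{proof}
Suppose not, and put $z_n=(z_{n1},\ldots,z_{nm})$. Along a subsequence, the curves $z_n([-s_0,s_0])$ converge in the Hausdorff metric to a connected compact set $Z$. This set contains $\mathbf 1=(1,\ldots,1)$ and a vector with unequal coordinates.

Put
\[
\Delta_n(y)=\sum_j\int_{C_j}|h(y-x)-h(y-x_j)|\,dF_n(x).
\]
Translation is continuous in $L_1$, so $\|\Delta_n\|_1\to0$. Passing to a further subsequence, assume that $\Delta_n\to0$ almost everywhere. For every real $s$,
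\[
\Bigl|\int e^{isu_n(x)}h(y-x)\,dF_n(x)-\sum_jF_n(C_j)z_{nj}(s)h(y-x_j)\Bigr|\le\Delta_n(y).
\]
Let $M_{n,y}$ be the function $M_y$ of the $n$-th family. It follows that
\begin{equation}\label{approx}
\sup_s|M_{n,y}(is)-\pi(y)\circ z_n(s)|\to0
\end{equation}
for all $y$ in a subset $\Omega$ of full measure in $[F*h>0]$. Remove from $\Omega$ the exceptional null sets of all the families as well.

Take any $N+2$ points $y\in\Omega$. For large $n$, the corresponding functions $\log M_{n,y}$ are linearly dependent on a real neighbourhood of $0$. By (\ref{approx}), these $M_{n,y}$ have positive real part on the segment $[-is_0,is_0]$. The linear relation therefore continues analytically along that segment, with principal logarithms. Passing to the limit in the minors shows that the kernel $\log(\pi(y)\circ z)$ has rank at most $N+1$ on $\Omega\times Z$.

Let $\mathcal L$ be the finite-dimensional space of functions on $\Omega$ spanned by the constants and by $\log(\pi\circ z)$, $z\in Z$. Consider
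\[
Z^*=\{z\in\C^m:\ z_1=1,\ \max_j|z_j-1|<1,\ \log(\pi\circ z)\in\mathcal L\}.
\]
Membership in $\mathcal L$ is expressed by the vanishing of determinants that are holomorphic in $z$. We use two standard facts \citep{Chirka}. The common zero set of any family of holomorphic functions is an analytic set. Every non-isolated point of an analytic set is the centre of a nonconstant holomorphic disc mapped into that set.

The connected set $\{z/z_1:z\in Z\}$ lies in $Z^*$ and contains $\mathbf 1$ and another point. So there is a nonconstant holomorphic map $\zeta\mapsto z(\zeta)\in Z^*$ with $z(0)=\mathbf 1$. The functions $\alpha_y(\zeta)=\pi(y)\circ z(\zeta)$, $y\in\Omega$, lie in the span of the $m$ coordinates of this map, and $\alpha_y(0)=1$. The kernel $\log\alpha_y(\zeta)$ has rank at most $\dim\mathcal L$, so the logarithmic derivatives of the $\alpha_y$ also span a finite-dimensional space. By Lemma \ref{finite}, only finitely many $\alpha_y$ occur.

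Choose $v=z(\zeta)\ne\mathbf 1$. Its coordinates are unequal, since $v_1=1$, and $\pi\circ v$ has finitely many values on $\Omega$. This contradicts rigidity.
\end{proof}

\begin{proof}(Theorem \ref{generic}).
Let $\mathcal E$ be the set of nulls in $\mathcal P$ through which some family of order at most $N$ violates 1 or 2. Let $\mathcal O_N$ be the complement of its closure. By Lemma \ref{rigid}, it suffices to show that no sequence $F_n\in\mathcal E$ converges to a rigid $F$ with $m\ge3N$ atoms. Suppose that one does. We pass to subsequences freely. Recall that a law with an analytic characteristic function is determined, among all laws, by the values of that function near $0$.

\emph{Suppose that 1 fails for all $n$.} Among $N$ disjoint triples of consecutive cells, one contains none of the at most $N-1$ break points of $u_n$. So we may assume that, outside a null set, $u_n$ is strictly increasing on $C_{j-1}\cup C_j\cup C_{j+1}$ for a fixed $j$.

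Put $\eta=\min_iw_i/20$. Take a shortest closed interval containing $u_n(X)$ with probability at least $1-\eta$. For large $n$ it has positive length, because each of the three cells has probability greater than $\eta$. After an affine change of $u_n$, this interval is $[-1,1]$.

For large $n$, every $\mu_{ni}$ puts mass at most $1/16$ outside $[-1,1]$. Hence Lemma \ref{key} applies with $s_0=1/8$. By monotonicity, the middle law $\mu_{nj}$ is carried by $[-1,1]$, so we may assume that it converges to a law $\mu$ on $[-1,1]$. By Lemma \ref{key}, all the $z_{ni}$ converge near $0$ to the characteristic function of $\mu$, which is entire. So the $\mu_{ni}$ are tight, and each converges to $\mu$.

The support of $\mu_{n,j-1}$ lies to the left of that of $\mu_{nj}$. Their common limit is therefore a point mass. Thus $u_n(X)$ converges in probability to a constant, which contradicts the minimality of $[-1,1]$.

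\emph{Suppose that 2 fails for all $n$.} After rescaling $u_n$, it fails at $\theta=1$, and $\int e^{2|u_n|}dF_n\le2$. Then the integrals $\int e^{2|t|}d\mu_{nj}(t)$ are bounded. So Lemma \ref{key} applies with some $s_0>0$, and we may assume that the $\mu_{nj}$ converge to laws with analytic characteristic functions. By the lemma, these laws coincide. Hence the integrals $\int e^t\,d\mu_{nj}(t)$ have a common positive limit.

By the Cauchy--Schwarz inequality, the mass of $e^{u_n}dF_n$ outside any neighbourhood of $\{x_1,\ldots,x_m\}$ tends to $0$. So the normalized measures $e^{u_n}dF_n$ converge weakly to $F$, as do the $F_n$. Both observed densities then converge to $F*h$ in $L_1$. This contradicts $\|q_1-q_0\|_1>1/N$.

Finally, let $F_0\in\bigcap_N\mathcal O_N$. The moment condition in 2 holds for all small $\theta$. A surviving family therefore has $q_\theta=q_0$ for small $\theta$, and is trivial.
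\end{proof}

\begin{proof}(Theorem \ref{main}).
Statement 1 implies 2 and 3 by Theorem \ref{expo}. Suppose that the noise is not exponential. If $\log h$ is affine, then $J$ is bounded, and Proposition \ref{trunc} disproves both 2 and 3. Otherwise Theorem \ref{generic} applies. By Baire's theorem, $\bigcap_N\mathcal O_N$ contains a continuous distribution, which disproves 2. The open set $\mathcal O_1$ contains a smooth compactly supported density, which disproves 3.
\end{proof}

\begin{proof}(Theorem \ref{all}, part 1).
Sufficiency is clear. For necessity, take $h$ standard normal and $u$ nonconstant. Put
\[
d\nu_\theta=e^{\theta u-x^2/2}dF_0,\qquad L_\theta(y)=\int e^{xy}\,d\nu_\theta(x).
\]
The function $L_\theta$ is entire of order at most two and is proportional to $e^{y^2/2}q_\theta(y)$. By Lemma \ref{zeros},
\begin{equation}\label{gauss}
L_\theta(y)=L_0(y)\exp\bigl(\alpha(\theta)y^2+\beta(\theta)y+\gamma(\theta)\bigr),
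\end{equation}
where $\alpha,\beta,\gamma$ are real, analytic, and vanish at $0$.

\emph{Suppose that $\alpha$ is not constant.} Then $\alpha(\theta)>\alpha(\theta_*)$ for some $\theta_*$ and all $\theta$ in an interval. For these $\theta$, the measure $\nu_\theta$ is a multiple of the convolution of $\nu_{\theta_*}$ with a nondegenerate normal law. Its density is therefore positive on $\R$ and entire of order at most two. Lemma \ref{zeros}, applied to these densities, gives $u(x)=c_2x^2+c_1x+c_0$ almost everywhere. Differentiating (\ref{gauss}) in $\theta$ yields
\[
c_2L_\theta''+c_1L_\theta'+c_0L_\theta=\bigl(\alpha'(\theta)y^2+\beta'(\theta)y+\gamma'(\theta)\bigr)L_\theta .
\]
Suppose that $L_0(y_0)=0$ for some $y_0\in\C$. By uniqueness for this differential equation, $c_2\ne0$ and the zero is simple. Hence, for every $\theta$,
\[
-\frac{c_1}{c_2}=\frac{L_\theta''(y_0)}{L_\theta'(y_0)}=\frac{L_0''(y_0)}{L_0'(y_0)}+4\alpha(\theta)y_0+2\beta(\theta).
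\]
This forces $y_0$ to be real, but $L_0>0$ on $\R$. So $L_0$ has no zeros, and $\log L_0$ is quadratic by Hadamard's theorem. Thus $F_0$ is normal.

\emph{Suppose that $\alpha\equiv0$.} Here we follow the argument of \citet{Dynkin} and \citet{Ferguson}. By (\ref{gauss}), $\nu_\theta$ is a multiple of the translate of $\nu_0$ by $\beta(\theta)$, and $\beta$ is not constant. So $\nu_0$ is equivalent to an interval of its translates, hence to all of them, and hence to Lebesgue measure. Let $p$ be the logarithm of its density.

For $t\in\beta(\Theta)$, the function $p(\cdot-t)-p$ lies in $W=\mathrm{span}\{1,u\}$. Conversely, $W$ is spanned by $1$ and $p(\cdot-t)-p(\cdot-t')$, for any distinct interior points $t,t'$ of $\beta(\Theta)$. So $W$ and $W+\R p$ are invariant under small translations, and therefore under all translations.

A finite-dimensional translation-invariant space of measurable functions consists of exponential polynomials. Thus $p'\in W$, and $W$ is spanned by $\{1,x\}$ or by $\{1,e^{cx}\}$ with $c\ne0$. In the second case $p$ is asymptotically affine at one end of the line. This is impossible, because $L_0$ is finite on all of $\R$. So $u$ is affine and $F_0$ is normal.
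\end{proof}

\begin{proof}(Theorem \ref{all}, part 2).
Put $r_\theta=(e^{\theta u}F_0)*h$. This function is positive and Lipschitz, and $r_\theta-r_\theta''=e^{\theta u}F_0$ as measures. Write $\log r_\theta=\sum_ia_i(\theta)T_i$ as in (\ref{rank}). Then
\[
\frac{e^{\theta u}}{r_\theta}\,F_0=\Bigl(1-\sum_{i,j}a_i(\theta)a_j(\theta)T_i'T_j'\Bigr)dy-\sum_ia_i(\theta)T_i'' .
\]
Take the parts of these measures that are absolutely continuous with respect to $F_0$. For $F_0$-almost every $y$, the function $e^{\theta u(y)}/M_y(\theta)$ then lies in the span of $1$, the $a_i$ and the $a_ia_j$. Its logarithmic derivative lies in the span of $1$ and the $a_i'$. By Lemma \ref{finite}, only finitely many such functions occur.

Put $T(y)=M_y'(0)$. As in Lemma \ref{onesided}, the map $y\mapsto e^{-\theta T(y)}M_y(\theta)$ is continuous and takes finitely many values on the support of $F_0$. On a component of the complement of the support, $r_\theta(y)=A(\theta)e^y+B(\theta)e^{-y}$. There $M_y\in\mathrm{span}\{A,B\}$, so $M_y$ does not depend on $y$, by Lemma \ref{finite} and continuity. The map is therefore constant on $\R$. That is,
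\[
r_\theta=m(\theta)g_\theta,\qquad g_\theta=r_0e^{\theta T},
\]
for some function $m$. For every real $\theta$,
\[
g_\theta-g_\theta''=e^{\theta T}\bigl(F_0-\theta\sigma-\theta^2r_0T'^2\,dy\bigr),\qquad \sigma=2r_0'T'\,dy+r_0T'' .
\]
For $\theta\in\Theta$, the bracket equals $e^{\theta(u-T)}F_0/m(\theta)$. So its coefficients are absolutely continuous with respect to $F_0$, and for all real $\theta$ it equals $P_y(\theta)F_0$. Here $P_y$ is a polynomial of degree at most two with $P_y(0)=1$. The ratio of two such polynomials is an exponential function of $\theta$, so $P_y=P$ does not depend on $y$.

If the family is nontrivial, $T$ is not constant, and the coefficient of $\theta^2$ in $P$ is negative. Then $P$ has roots $\theta_1<0<\theta_2$. The functions $g_{\theta_1}$ and $g_{\theta_2}$ are positive solutions of $g''=g$ on $\R$, so they are log-convex. Their weighted geometric mean $r_0$ is log-convex too, and cannot be integrable on $\R$. This is a contradiction.
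\end{proof}

\begin{proof}(Theorem \ref{all}, part 3).
Keep the notation $r_\theta=(e^{\theta u}F_0)*h$. Let $\mathcal E_N$ be the set of $h\in\mathcal D$ for which some one-parameter family survives with order at most $N$ and satisfies $[-1,1]\subset\Theta$, $E_0e^{2|u(X)|}\le2$, and
\begin{equation}\label{nondeg}
\int_{-N}^N\int_{-N}^N|r_1(y)r_0(y')-r_1(y')r_0(y)|\,dy\,dy'\ge1/N .
\end{equation}
By rescaling $u$, every $h$ with a nontrivial surviving family lies in some $\mathcal E_N$. Densities with compactly supported Fourier transform are dense in $\mathcal D$, as one sees by convolving with a rescaled density of this kind. So it suffices to show that no such $h$ is a limit of densities $h_n\in\mathcal E_N$.

Suppose it is. Along a subsequence, the joint null laws of $(X,u_n(X))$ converge vaguely to a finite measure $P$ on $\R^2$. For $|\theta|\le1$ put
\[
r_\theta(y)=\int e^{\theta t}h(y-x)\,dP(x,t).
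\]
The density $h$ is continuous and vanishes at infinity, and the variables $e^{\theta u_n(X)}$ are uniformly integrable. Also $\|h_n-h\|_1\to0$. Hence the functions $r_{n,\theta}$ of the $n$-th family converge to $r_\theta$ locally in $L_1$. So (\ref{nondeg}) holds in the limit, and $r_0$ and $r_1$ are not proportional.

Each $r_\theta$ is integrable and has compactly supported Fourier transform, so it is entire of exponential type. It depends continuously on $\theta$. On an interval where $r_0>0$, all the $r_\theta$ are positive. Passing to almost everywhere limits in the minors shows that $\log r_\theta(y)$ has finite rank there. By Lemma \ref{zeros}, $r_1(y)=e^{\alpha y+\beta}r_0(y)$ with real $\alpha\ne0$.

Therefore $\int e^{\zeta y}r_0(y)\,dy$ is holomorphic in the strip where $\mathrm{Re}\,\zeta$ lies between $0$ and $\alpha$, and continuous on its closure. It vanishes on a half-line of the imaginary axis, so it vanishes identically by the reflection principle. Then $r_0=0$, which contradicts (\ref{nondeg}).
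\end{proof}

\end{document}
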